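\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm,algorithmic}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Dis}{\mathrm{Dis}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks[1]

\title{\bf Embedding Sinkhorn Shape Spaces into Hilbert Space, Uniformly in the Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
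Sinkhorn multidimensional scaling draws shapes as points of a Euclidean space, although the square root of the Sinkhorn divergence is in general not a metric. We ask how much such a drawing must distort. We prove that star-shaped hypersurfaces with bounded logarithmic slope embed into Hilbert space with distortion bounded independently of the regularization parameter $\eps\in[0,\infty)$. Without the slope bound no bi-Lipschitz embedding exists, even for plane curves. The proof rests on a global two-sided estimate of the Sinkhorn divergence, with no additive error, by an explicit squared Hilbert distance built from self-transport plans. This estimate also covers sampled shapes, perturbations of a knot, and densities bounded above and below on a convex body. As an application, we show that the landscape of Dido's problem falls off at least quadratically away from the circles, uniformly in $\eps$.
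\end{abstract}

\section{Introduction}\label{sec:intro}

The \textit{mapmaker's problem} is among the oldest in geometry. It has been known since Euler that no flat map shows all distances in a region of the sphere in correct proportion. A map is therefore judged by its \textit{distortion}, the ratio of its largest scale to its smallest (see \cite{Milnor}). When the territory is infinite-dimensional, the first question is whether a map of finite distortion exists at all.

Yachimura, Okamoto, and Cavallina \cite{YOC} draw maps of the space $\cS$ of Jordan curves given in polar coordinates. They identify a shape $\Omega$ with the uniform probability measure $\mu_\Omega$ on it, and compare shapes through the Sinkhorn divergence with quadratic cost,
\begin{equation*}
d_\eps(\Omega,\Omega')^2:=SD_\eps(\mu_\Omega,\mu_{\Omega'}).
\end{equation*}
Classical multidimensional scaling (MDS) turns these numbers into points, over which a shape functional is plotted. Their error estimate compares the picture for $\eps>0$ with the picture for $\eps=0$, but it compares neither picture with the shape space itself. This suggests the following question.
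\begin{quote}
\textit{Can arbitrarily many shapes be placed in a Euclidean space so that all distances agree with $d_\eps$ up to a fixed factor? Can this factor be independent of $\eps$?}
\end{quote}

There are reasons for doubt. On general measures, $\sqrt{SD_\eps}$ violates the triangle inequality \cite[Section 7.1]{LLMST}. For $\eps=0$ it is the Wasserstein distance, which has no bi-Lipschitz embedding into Hilbert space in dimension two or more (see \cite{ANN}), and the embedding by optimal transport maps is in general only bi-H\"older \cite{DM}. On the positive side, the Wasserstein distance between densities bounded above and below is comparable to an $\dot H^{-1}$ norm \cite{Loeper,Peyre}.

For $\eps>0$, the closest earlier results use a function $\beta_\mu$, obtained by transporting $\mu$ to itself, that lies in the Gaussian reproducing kernel Hilbert space. The bound $SD_\eps(\mu,\nu)\ge\frac\eps2\|\beta_\mu-\beta_\nu\|^2$ goes back to \cite{Feydy,Sejourne}. Lavenant, Luckhardt, Mordant, Schmitzer, and Tamanini \cite{LLMST} proved that the geodesic distance induced by $SD_\eps$ is equivalent to $\|\beta_\mu-\beta_\nu\|$, with constants that degenerate as $\eps\to0$. For the divergence itself, there are local comparisons with quadratic forms at fixed $\eps$ \cite{KL,LLS}, and limits of its Hessian in a fixed direction as $\eps\to0$ \cite{MX,Xu}. There are also comparisons with the Wasserstein distance up to additive errors \cite{YOC,Feng}. These cannot control distortion, because $SD_\eps$ may be far smaller than the error. To our knowledge, a two-sided Hilbertian estimate uniform in $\eps$ was not available even for densities bounded above and below on a cube.

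In this paper, we answer the question. Let $\cS_\Lambda$ consist of the polar graphs $r>0$ with $|\nabla\log r|\le\Lambda$, in any dimension and of any size. We prove that $(\cS_\Lambda,d_\eps)$ embeds into Hilbert space with distortion bounded independently of $\eps\ge0$ (Theorem \ref{thm:shapes}). In the plane, the least distortion tends to infinity with $\Lambda$, so the full space $\cS$ does not embed for any $\eps$ (Theorem \ref{thm:no}).

The main step is Theorem \ref{thm:main}. For measures that are graphs over a reference shape, and for $\eps\le1$, it states that
\begin{equation*}
SD_\eps(\mu,\nu)\asymp\eps\|u_\mu-u_\nu\|_{L^2}^2+\|q_\mu-q_\nu\|_{\dot H^{-1}}^2+\|R_\mu-R_\nu\|_{L^2}^2,
\end{equation*}
with constants independent of $\eps$. Here $u_\mu^2$ is the density at the midpoint of the Schr\"odinger bridge from $\mu$ to itself, $q_\mu$ is its smoothed projection to the reference shape, and $R_\mu$ is its mean position over each point of that shape. The first term is the known lower bound. The second records the sliding of mass along the shape, and the third records large displacements across it.

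Section \ref{sec:pre} collects the tools. Section \ref{sec:emb} defines the embedding and proves the estimate. Section \ref{sec:app} applies it to shape spaces and to Dido's problem, and Section \ref{sec:con} discusses what remains open.

\section{Preliminaries}\label{sec:pre}

Throughout, the constants $c,C>0$ and those implicit in $\lesssim$ and $\asymp$ depend only on the dimension $n$, the reference shape $M$, and the bounds $L$ and $\Lambda$. They never depend on $\eps$ or on the measures.

\subsection{Multidimensional scaling and distortion}\label{subsec:dist}

\begin{dfn}
Let $d\ge0$ be a symmetric function on $\mathcal X\times\mathcal X$ that vanishes exactly on the diagonal. Its \textit{distortion} $\Dis(\mathcal X,d)\in[1,\infty]$ is the infimum of all $D\ge1$ for which some map $F$ from $\mathcal X$ into a Hilbert space satisfies $d(x,y)\le\|F(x)-F(y)\|\le D\,d(x,y)$ for all $x,y$.
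\end{dfn}

A symmetric kernel $Q$ vanishing on the diagonal is of \textit{negative type} if $\sum t_it_jQ(x_i,x_j)\le0$ whenever $\sum t_i=0$, that is, if all its MDS Gram matrices are positive semidefinite. By Schoenberg's theorem \cite{Schoenberg}, these are exactly the kernels $\|F(x)-F(y)\|^2$. The condition is closed under pointwise limits. Hence, by Tychonoff's theorem, $\Dis(\mathcal X,d)$ is the supremum of the distortions of the finite subsets of $\mathcal X$, and the infimum defining it is attained when finite. On a finite set, the distortion depends continuously on $d$.

\subsection{Fundamental tools on the reference shape}

Let $M\subset\RR^n$ be either a compact connected smooth submanifold without boundary, of dimension $m\ge1$, or a convex body, in which case $m=n$. We write $\sigma$, or simply $da$, for its normalized volume, and $\|\cdot\|_2$ for the norm of $L^2(M,\sigma)$. For $f$ with mean zero, let
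\begin{equation*}
\|f\|_{-1}:=\sup\Big\{\int\psi f\,da\ \Big|\ \psi\text{ Lipschitz},\ \|\nabla\psi\|_2\le1\Big\}.
\end{equation*}
This is the norm of the Hilbert space $\dot H^{-1}(M)$, and $\|f\|_{-1}\lesssim\|f\|_2$ by the Poincar\'e inequality. We use two known results.

\begin{lem}[Pointwise Sobolev inequality \cite{Hajlasz,HK}]\label{lem:haj}
For every Lipschitz function $\psi$ on $M$ there is $\psi^*\ge0$ such that $\|\psi^*\|_2\lesssim\|\nabla\psi\|_2$ and $|\psi(a)-\psi(b)|\le|a-b|(\psi^*(a)+\psi^*(b))$ for almost all $a,b$.
\end{lem}

\begin{lem}[Transport of densities bounded below]\label{lem:peyre}
Let $f,f'\ge\theta>0$ be bounded functions on $M$ with equal integrals. There is a Borel map $T:M\to M$ with $T_\#(f\sigma)=f'\sigma$ and $\int|T(b)-b|^2f(b)\,db\le4\theta^{-1}\|f-f'\|_{-1}^2$.
\end{lem}

Here $T$ is the optimal map of Brenier and McCann \cite{Brenier,McCann}. For the bound, see \cite{Peyre} and \cite[Section 5.5.2]{Santambrogio}.

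For $0<h\le1$ and $c>0$, put
\begin{equation*}
G_c(a,b):=h^{-m}e^{-c|a-b|^2/h^2},\qquad U(a):=\{b\in M\mid|a-b|\le h\}.
\end{equation*}
Then $\sigma(U(a))\asymp h^m$ and $\int G_c(a,b)\,db\asymp1$ for fixed $c$. Powers of $|a-b|/h$ can be absorbed into $G_c$ by decreasing $c$. For a function $F$ on $M\times M$, we denote its marginals by $F^{(1)}(a):=\int F(a,b)\,db$ and $F^{(2)}(b):=\int F(a,b)\,da$.

\begin{lem}\label{lem:short}
Fix $c>0$. For every Lipschitz $\psi$,
\begin{equation}\label{eq:dir}
\iint|\psi(a)-\psi(b)|^2G_c(a,b)\,da\,db\lesssim h^2\|\nabla\psi\|_2^2.
\end{equation}
Moreover, if $|F(a,b)|\le(\phi(a)+\phi'(b))G_c(a,b)$, then
\begin{equation}\label{eq:short}
\|F^{(1)}\|_2+\|F^{(2)}\|_2+h^{-1}\|F^{(1)}-F^{(2)}\|_{-1}\lesssim\|\phi\|_2+\|\phi'\|_2.
\end{equation}
\end{lem}

\begin{proof}
Lemma \ref{lem:haj} and $\int|a-b|^2G_c\,db\lesssim h^2$ give \eqref{eq:dir}. The $L^2$ bounds in \eqref{eq:short} follow from the Cauchy--Schwarz inequality with weight $G_c$. For the last term, apply the same inequality to $\int\psi\,(F^{(1)}-F^{(2)})=\iint(\psi(a)-\psi(b))F$ and use \eqref{eq:dir}.
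\end{proof}

For $s\ge0$ and $t>0$, let $H(s|t):=s\log(s/t)-s+t$. This function is convex and homogeneous of degree one in $(s,t)$, hence subadditive. It satisfies
\begin{equation}\label{eq:H}
\frac{(s-t)^2}{2\max(s,t)}\le H(s|t)\le\min\Big\{\frac{(s-t)^2}{t},\ \frac{\max(s,t)}2\log^2\frac st\Big\}.
\end{equation}
The three bounds follow from $\partial_s^2H=1/s$, from $\log x\le x-1$, and from $H(x|1)=\int_0^{\log x}ye^y\,dy$, respectively.

\subsection{Entropic optimal transport and Sinkhorn divergence}\label{subsec:eot}

For compactly supported probability measures $\mu,\nu$ on $\RR^n$ and $\eps>0$, define
\begin{align*}
\OT_\eps(\mu,\nu)&:=\min_{\pi\in\Pi(\mu,\nu)}\int|x-y|^2\,d\pi+\eps\,\mathrm{KL}(\pi\,|\,\mu\otimes\nu),\\
SD_\eps(\mu,\nu)&:=\OT_\eps(\mu,\nu)-\tfrac12\OT_\eps(\mu,\mu)-\tfrac12\OT_\eps(\nu,\nu),
\end{align*}
where $\Pi(\mu,\nu)$ is the set of couplings. Let $SD_0:=W_2^2$ be the squared Wasserstein distance. We recall some standard facts \cite{Feydy,LLMST}. We have $SD_\eps(\mu,\nu)>0$ for $\mu\ne\nu$, and $SD_\eps\to SD_0$ pointwise as $\eps\to0$. With $k(x,y):=e^{-|x-y|^2/\eps}$, there is a unique positive continuous function $\beta_\mu$ on $\RR^n$ such that
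\begin{equation}\label{eq:self}
\beta_\mu(x)=\int\frac{k(x,y)}{\beta_\mu(y)}\,d\mu(y).
\end{equation}
The optimal plan from $\mu$ to itself has density $k(x,y)/(\beta_\mu(x)\beta_\mu(y))$ with respect to $\mu\otimes\mu$, and $\OT_\eps(\mu,\mu)=-2\eps\int\log\beta_\mu\,d\mu$.

The Gaussian $g(z):=(4/(\pi\eps))^{n/4}e^{-2|z|^2/\eps}$ satisfies $\int g(x-z)g(y-z)\,dz=k(x,y)$. We set
\begin{equation*}
u_\mu:=g*(\mu/\beta_\mu),\qquad\delta:=\|u_\mu-u_\nu\|_{L^2(\RR^n)}.
\end{equation*}
By \eqref{eq:self}, $g*u_\mu=\beta_\mu$ and $\int u_\mu^2=1$. The number $\delta$ is the reproducing kernel norm $\|\beta_\mu-\beta_\nu\|$ of the introduction.

Suppose now that $\mu=X_\#(w\sigma)$ and $\nu=Y_\#(w'\sigma)$, where $X,Y:M\to\RR^n$ are bounded Borel maps and $w,w'$ are positive probability densities. Put
\begin{equation}\label{eq:pi0}
\alpha:=\frac{w}{\beta_\mu\circ X},\qquad\alpha':=\frac{w'}{\beta_\nu\circ Y},\qquad\pi_0(a,b):=\alpha(a)\alpha'(b)k(X(a),Y(b)).
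\end{equation}
The next identity underlies the lower bound of \cite{Feydy,Sejourne}.

\begin{lem}\label{lem:id}
Let $\cD$ be the minimum of $\iint H(\pi|\pi_0)\,da\,db$ over all densities $\pi\ge0$ on $M\times M$ with marginals $w$ and $w'$. Then $SD_\eps(\mu,\nu)=\eps\,(\delta^2/2+\cD)$.
\end{lem}

\begin{proof}
Pushing such a $\pi$ forward by $(X,Y)$ gives a coupling of $\mu$ and $\nu$ and does not increase the relative entropy. Conversely, a coupling with density $f$ with respect to $\mu\otimes\nu$ lifts to $f(X(a),Y(b))w(a)w'(b)$, with the same cost and entropy. Therefore
\begin{equation*}
\OT_\eps(\mu,\nu)=\eps\min_\pi\iint\pi\log\frac{\pi(a,b)}{w(a)w'(b)k(X(a),Y(b))}.
\end{equation*}
Adding $\eps\int\log\beta_\mu\,d\mu+\eps\int\log\beta_\nu\,d\nu$ gives $SD_\eps(\mu,\nu)=\eps\min_\pi\iint\pi\log(\pi/\pi_0)$. Finally, $\iint\pi_0=\int u_\mu u_\nu=1-\delta^2/2$.
\end{proof}

\section{The midpoint embedding}\label{sec:emb}

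In this section, we define the embedding and prove that it reproduces the Sinkhorn divergence up to a constant factor. We fix a Borel map $p:\RR^n\to M$, to be thought of as a projection, and set $h:=\min(\sqrt\eps,1)$.

\begin{dfn}[Admissible measures]\label{dfn:adm}
Let $L\ge1$ and $\eps\ge0$. A probability measure $\mu$ is \textit{$(L,\eps)$-admissible} if $\mu=X_\#(w\sigma)$ for Borel maps $w:M\to[1/L,L]$ and $X:M\to\RR^n$ such that $|X|\le L$ and, for all $a,b\in M$ and $z\in\RR^n$,
\begin{equation}\label{eq:adm}
|X(a)-X(b)|\le L(|a-b|+h),\qquad|p(z)-a|\le L(|z-X(a)|+h).
\end{equation}
\end{dfn}

\begin{ex}\label{ex:adm}
The following measures are admissible, with $L$ independent of $\eps$.
\begin{enumerate}[(i)]
\item \textit{Polar graphs.} Let $M=S^{n-1}$ and $p(z)=z/|z|$, with $p(0)$ arbitrary. Let $\Omega_r:=\{r(a)a\mid a\in M\}$, where $r>0$ is Lipschitz, $|\nabla\log r|\le\Lambda$, and $r\asymp1$. Its normalized surface measure is given by $X(a)=r(a)a$ and $w\propto r^{n-1}(1+|\nabla\log r|^2)^{1/2}$, and we have $|p(z)-a|\le2|z-X(a)|/r(a)$. If $h\gtrsim1$, the second condition in \eqref{eq:adm} is automatic, and $r\lesssim1$ suffices.
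\item \textit{Sampled curves.} For $n=2$, take the empirical measure of at least $1/h$ points on such a curve, equally spaced in angle or in arclength. This replaces $X$ by a step function within $O(h)$ of it, with $w=1$ in the first case.
\item \textit{Normal graphs.} Let $M$ be a submanifold, for instance a smooth knot, and let $p$ be a nearest-point projection. Let $X(a)-a$ be a $\Lambda$-Lipschitz normal field of length at most half the reach of $M$, and let $w\asymp1$.
\item \textit{Bounded densities.} Let $M$ be a convex body, $p$ the nearest-point projection, $X$ the identity, and $w\asymp1$.
\end{enumerate}
\end{ex}

\begin{dfn}[Midpoint embedding]
For $0<\eps\le1$, let
\begin{equation*}
\chi(z,a):=\frac{G_1(p(z),a)}{\int G_1(p(z),b)\,db},
\end{equation*}
so that $\int\chi(z,a)\,da=1$, and define
\begin{equation*}
q_\mu(a):=\int\chi(z,a)u_\mu(z)^2\,dz,\qquad R_\mu(a):=\frac1{q_\mu(a)}\int z\,\chi(z,a)u_\mu(z)^2\,dz.
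\end{equation*}
The \textit{midpoint embedding} into $L^2(\RR^n)\oplus\dot H^{-1}(M)\oplus L^2(M;\RR^n)$ is
\begin{equation*}
\Psi_\eps(\mu):=\begin{cases}(0,\ w-1,\ X)&\text{if }\eps=0,\\(\sqrt\eps\,u_\mu,\ q_\mu-1,\ R_\mu)&\text{if }0<\eps\le1,\\(\sqrt\eps\,u_\mu,\ 0,\ 0)&\text{if }\eps>1.\end{cases}
\end{equation*}
\end{dfn}

For $\eps=0$, condition \eqref{eq:adm} gives $p\circ X=\mathrm{id}$, so $w$ and $X$ are determined by $\mu$. The embedding leads to Algorithm \ref{alg}, which solves $N$ transport problems for $N$ shapes, in place of one for each pair.

\begin{algorithm}[htbp]
\caption{MDS with the midpoint embedding}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\eps>0$ and admissible measures $\mu_1,\dots,\mu_N$.
\STATE Solve \eqref{eq:self} for each $\mu_i$ and form $\Psi_\eps(\mu_i)$.
\STATE Apply classical MDS to $\big(\|\Psi_\eps(\mu_i)-\Psi_\eps(\mu_j)\|^2\big)_{ij}$. Its Gram matrix has no negative eigenvalues.
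\STATE \textbf{Output:} points of $\RR^{N-1}$ isometric to $\{\Psi_\eps(\mu_i)\}$, or their leading coordinates.
\end{algorithmic}
\end{algorithm}

\subsection{Distortion estimate for the midpoint embedding}

\begin{thm}[Uniform distortion estimate]\label{thm:main}
There is a constant $C=C(n,M,L)$ such that, for every $\eps\ge0$ and all $(L,\eps)$-admissible measures $\mu$ and $\nu$,
\begin{equation*}
C^{-1}\|\Psi_\eps(\mu)-\Psi_\eps(\nu)\|^2\le SD_\eps(\mu,\nu)\le C\|\Psi_\eps(\mu)-\Psi_\eps(\nu)\|^2.
\end{equation*}
\end{thm}

\begin{rem}
In particular, $SD_\eps(\mu_0,\mu_N)^{1/2}\le C\sum_{i=1}^NSD_\eps(\mu_{i-1},\mu_i)^{1/2}$ for admissible chains of any length. By the Johnson--Lindenstrauss lemma \cite{JL}, any $N$ admissible measures can be drawn in dimension $O(\log N)$ with distortion at most $2C$.
\end{rem}

By Lemma \ref{lem:id}, we must estimate the entropy needed to correct the marginals of $\pi_0$. We first bound $\pi_0$ by Gaussians. We then express the cost of the correction through the marginal defects, and finally identify these defects with differences of coordinates of $\Psi_\eps$.

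\subsection{Gaussian bounds}

Let $\eps>0$, and let $\mu=X_\#(w\sigma)$ and $\nu=Y_\#(w'\sigma)$ be $(L,\eps)$-admissible. We keep the notation \eqref{eq:pi0} and put
\begin{equation*}
\rho(a):=|X(a)-Y(a)|,\qquad P_\mu(a,z):=\alpha(a)g(X(a)-z)u_\mu(z).
\end{equation*}
Then $P_\mu$ is a probability density on $M\times\RR^n$ with marginals $w$ and $u_\mu^2$. We define $P_\nu$ in the same way.

Taking $z=Y(b)$ in \eqref{eq:adm}, for both $X$ and $Y$, gives $|a-b|\le L(|X(a)-Y(b)|+2h)$. This, \eqref{eq:adm}, and the triangle inequality yield
\begin{align}
|X(a)-Y(b)|+h&\asymp|a-b|+\rho(a)+h,\label{eq:geo1}\\
|z-X(a)|+h&\asymp|p(z)-a|+|z-X(p(z))|+h.\label{eq:geo2}
\end{align}

\begin{lem}\label{lem:gauss}
We have $\alpha\asymp h^{-m/2}$ and $\beta_\mu\circ X\asymp h^{m/2}$. There are constants $c_1,C_1>0$ such that
\begin{equation}\label{eq:gauss}
e^{-C_1\rho(a)^2/h^2}G_{C_1}(a,b)\lesssim\pi_0(a,b)\lesssim e^{-2c_1\rho(a)^2/h^2}G_{2c_1}(a,b).
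\end{equation}
If $\eps\le1$, then moreover $q_\mu\asymp1$, $|R_\mu-X|\lesssim h$, and
\begin{equation}\label{eq:tail}
P_\mu(a,z)+\chi(z,a)u_\mu(z)^2\lesssim h^{-n}e^{-c|z-X(a)|^2/h^2}.
\end{equation}
\end{lem}

\begin{proof}
For $a,b\in U(a')$, we have $k(X(a),X(b))\gtrsim1$. Hence, by \eqref{eq:self},
\begin{equation*}
\Big(\int_{U(a')}\alpha\Big)^2\lesssim\int_{U(a')}\alpha(a)\beta_\mu(X(a))\,da=\int_{U(a')}w\lesssim h^m.
\end{equation*}
Next,
\begin{equation*}
k(X(a),X(b))\lesssim e^{-2c|a-b|^2/h^2}\lesssim\int_{U(b)}G_c(a,a')\,da'.
\end{equation*}
For $\eps\le1$, the first inequality follows from \eqref{eq:geo1} with $Y=X$. For $\eps>1$ it is trivial, since $h=1$ and all distances involved are bounded. By Fubini's theorem,
\begin{equation*}
\beta_\mu(X(a))=\int k(X(a),X(b))\alpha(b)\,db\lesssim\int G_c(a,a')\Big(\int_{U(a')}\alpha\Big)da'\lesssim h^{m/2}.
\end{equation*}
Thus $\alpha\gtrsim h^{-m/2}$. Restricting the first integral to $U(a)$ now gives $\beta_\mu(X(a))\gtrsim h^{m/2}$, and so $\alpha\lesssim h^{-m/2}$. The same holds for $\alpha'$. Then \eqref{eq:gauss} follows from \eqref{eq:geo1} if $\eps\le1$, and from boundedness if $\eps>1$.

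Let $\eps\le1$. Inserting \eqref{eq:geo2} into $u_\mu(z)=\int g(z-X(b))\alpha(b)\,db$, we obtain
\begin{equation*}
u_\mu(z)\lesssim h^{(m-n)/2}e^{-c|z-X(p(z))|^2/h^2}.
\end{equation*}
This gives the bound on $P_\mu$. Together with $\chi(z,a)\asymp G_1(p(z),a)$ and \eqref{eq:geo2}, it also gives the bound on $\chi u_\mu^2$, and hence $q_\mu\lesssim1$. If $|z-X(a)|\le h$, then $\chi(z,a)\gtrsim h^{-m}$, and integration over $b\in U(a)$ gives $u_\mu(z)\gtrsim h^{(m-n)/2}$. Hence $q_\mu\gtrsim1$. Finally, \eqref{eq:tail} implies $|R_\mu-X|\lesssim h$.
\end{proof}

Let $Z:=\{a\in M\mid\rho(a)\ge Kh\}$ be the set over which the two shapes are far apart. By Lemma \ref{lem:gauss}, we can fix $K=K(n,M,L)\ge1$ so large that, on $Z$,
\begin{equation}\label{eq:K}
\log\frac{w}{\pi_0^{(1)}}\ge1+\frac{c_1\rho^2}{h^2},\qquad\text{and}\qquad|R_\mu-X|+|R_\nu-Y|\le\frac\rho2\quad\text{if }\eps\le1.
\end{equation}

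\subsection{The cost of correcting the marginals}

Define the marginal defects $\xi:=w-\pi_0^{(1)}$ and $\xi':=w'-\pi_0^{(2)}$, which have equal integrals. Since $g*u_\nu=\beta_\nu$, we have
\begin{equation}\label{eq:xi}
\xi(a)=\int\Big(1-\frac{u_\nu}{u_\mu}\Big)P_\mu(a,z)\,dz,\qquad\iint\Big(1-\frac{u_\nu}{u_\mu}\Big)^2P_\mu\,da\,dz=\delta^2,
\end{equation}
and symmetrically for $\xi'$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:xiL2}
\|\xi\|_2+\|\xi'\|_2\lesssim\delta.
\end{equation}

\begin{prop}\label{prop:defect}
For every $\eps>0$,
\begin{equation*}
\frac{SD_\eps(\mu,\nu)}\eps\asymp\cE:=\delta^2+\frac1{h^2}\|\xi-\xi'\|_{-1}^2+\frac1{h^2}\int_Z\rho^2\,da.
\end{equation*}
\end{prop}

\begin{proof}[Proof of the lower bound]
Let $\pi$ attain the minimum $\cD$ in Lemma \ref{lem:id}. It suffices to bound the last two terms of $\cE$ by $C\cD$. By Jensen's inequality and \eqref{eq:K},
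\begin{equation*}
\cD\ge\int_ZH\big(w\,\big|\,\pi_0^{(1)}\big)\,da\ge\frac{c_1}{Lh^2}\int_Z\rho^2\,da.
\end{equation*}

For a Lipschitz function $\psi$, we have
\begin{equation}\label{eq:test}
\int\psi\,(\xi-\xi')\,da=\iint(\psi(a)-\psi(b))(\pi-\pi_0)\,da\,db.
\end{equation}
We split this integral along $E:=\{\pi\le e^{1+c_1|a-b|^2/h^2}\pi_0\}$. On $E$, \eqref{eq:gauss} gives $\max(\pi,\pi_0)\lesssim G_{c_1}$, so that $|\pi-\pi_0|^2\lesssim G_{c_1}H(\pi|\pi_0)$ by \eqref{eq:H}. By the Cauchy--Schwarz inequality and \eqref{eq:dir}, the contribution of $E$ to \eqref{eq:test} is at most $Ch\cD^{1/2}\|\nabla\psi\|_2$.

Outside $E$, we have $|\pi-\pi_0|\le\pi$ and $H(\pi|\pi_0)\ge c_1|a-b|^2\pi/h^2$. By Lemma \ref{lem:haj}, the contribution of $E^c$ is at most
\begin{equation*}
\Big(\iint_{E^c}|a-b|^2\pi\Big)^{1/2}\Big(\iint(\psi^*(a)+\psi^*(b))^2\pi\Big)^{1/2}\lesssim h\cD^{1/2}\|\nabla\psi\|_2,
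\end{equation*}
because the marginals of $\pi$ are bounded by $L$. Thus $\|\xi-\xi'\|_{-1}^2\lesssim h^2\cD$.
\end{proof}

For the upper bound, we must build a coupling close to $\pi_0$. As in the rounding procedure of Altschuler, Weed, and Rigollet \cite{AWR}, we scale down overfull rows and columns and then couple the remaining mass. To keep the cost quadratic in the defects, we first set aside a Gaussian reserve $\eta$. We then couple the remaining mass by deforming this reserve along a transport map, in the spirit of the shadow of Eckstein and Nutz \cite{EN}.

\begin{proof}[Proof of the upper bound]
We show that $\cD\lesssim\cE$. Note that $\sigma(Z)\le\cE$, since $K\ge1$.

\smallskip\noindent\textit{Step 1: the reserve.}
By \eqref{eq:gauss}, there is a constant $\theta>0$ such that $\eta:=\theta G_{C_1}$ satisfies
\begin{equation*}
2\eta(a,b)\le\pi_0(a,b)\quad\text{for }a\notin Z,\qquad\bar\eta:=\eta^{(1)}=\eta^{(2)}\le\frac1{2L}.
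\end{equation*}
We have $\bar\eta\asymp1$. Put $\pi_1:=(\pi_0-\eta)_+$ and $\zeta:=\pi_1+\eta-\pi_0$, so that $0\le\zeta\le\mathbf 1_Z(a)\eta$. By \eqref{eq:short} and \eqref{eq:xiL2}, the functions
\begin{equation*}
f:=w-\bar\eta-\pi_1^{(1)}=\xi-\zeta^{(1)},\qquad f':=w'-\bar\eta-\pi_1^{(2)}=\xi'-\zeta^{(2)}
\end{equation*}
satisfy $\|f\|_2^2+\|f'\|_2^2\lesssim\cE$.

\smallskip\noindent\textit{Step 2: removing the excess.}
Let
\begin{equation*}
\lambda:=\min\Big\{1,\frac{w-\bar\eta}{\pi_1^{(1)}}\Big\},\qquad\lambda':=\min\Big\{1,\frac{w'-\bar\eta}{\pi_1^{(2)}}\Big\},\qquad\pi_2:=\lambda(a)\lambda'(b)\pi_1,
\end{equation*}
where a minimum equals $1$ if its denominator vanishes. Since $w-\bar\eta$ and $w'-\bar\eta$ are at least $1/(2L)$,
\begin{equation}\label{eq:lambda}
0\le1-\lambda(a)\lambda'(b)\le2L\big(|f(a)|+|f'(b)|\big).
\end{equation}
The remaining densities $v:=w-\pi_2^{(1)}$ and $v':=w'-\pi_2^{(2)}$ have equal integrals and lie between $\bar\eta$ and $L$. The function $F:=\pi_2+\eta-\pi_0=\zeta-(1-\lambda\lambda')\pi_1$ satisfies
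\begin{equation*}
|F|\lesssim\big(\mathbf 1_Z(a)+|f(a)|+|f'(b)|\big)G_c,\qquad v-\bar\eta=\xi-F^{(1)},\qquad v'-\bar\eta=\xi'-F^{(2)}.
\end{equation*}
Hence, by \eqref{eq:short},
\begin{equation}\label{eq:v}
\|v-\bar\eta\|_2^2+\|v'-\bar\eta\|_2^2+h^{-2}\|v-v'\|_{-1}^2\lesssim\cE.
\end{equation}

\smallskip\noindent\textit{Step 3: coupling the remaining mass.}
The density $\kappa(a,b):=v(a)\eta(a,b)/\bar\eta(a)$ has marginals $v$ and $v'':=\kappa^{(2)}\asymp1$. Applying \eqref{eq:short} to $\kappa-\eta$ and using \eqref{eq:v}, we get
\begin{equation}\label{eq:v2}
\|v''-\bar\eta\|_2^2+h^{-2}\|v'-v''\|_{-1}^2\lesssim\cE.
\end{equation}
By Lemma \ref{lem:peyre}, there is a map $T$ with $T_\#(v'\sigma)=v''\sigma$ such that $\tau(b):=|T(b)-b|/h$ satisfies $\|\tau\|_2^2\lesssim\cE$. Define
\begin{equation*}
\pi_3(a,b):=\frac{\kappa(a,T(b))\,v'(b)}{v''(T(b))}\asymp\eta(a,T(b)).
\end{equation*}
Its marginals are $v$ and $v'$. Thus $\pi:=\pi_2+\pi_3$ has marginals $w$ and $w'$. It remains to show that $\iint H(\pi|\pi_0)\lesssim\cE$.

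\smallskip\noindent\textit{Step 4: the region where $a\notin Z$ and $\tau(b)\le1$.}
Here $\pi_0=\pi_1+\eta$, so that
\begin{equation*}
H(\pi|\pi_0)\le H(\pi_2|\pi_1)+H(\pi_3|\eta).
\end{equation*}
By \eqref{eq:H} and \eqref{eq:lambda}, the first term is at most $C(f(a)^2+f'(b)^2)G_c$, whose integral is $O(\cE)$. For the second term, write
\begin{equation*}
\frac{\pi_3(a,b)}{\eta(a,b)}=\frac{v(a)}{\bar\eta(a)}\cdot\frac{v'(b)}{\bar\eta(b)}\cdot\frac{\bar\eta(T(b))}{v''(T(b))}\cdot\frac{\bar\eta(b)}{\bar\eta(T(b))}\cdot\frac{\eta(a,T(b))}{\eta(a,b)}.
\end{equation*}
Since $\tau(b)\le1$, for every $a\in M$ we have $\eta(a,b)+\eta(a,T(b))\lesssim G_c(a,b)$ and
\begin{equation*}
\Big|\log\frac{\eta(a,T(b))}{\eta(a,b)}\Big|\le C_1\tau(b)\Big(1+\frac{2|a-b|}h\Big).
\end{equation*}
Using $|s-t|\le\max(s,t)|\log(s/t)|$ and integrating in $a$, we find $|\bar\eta(T(b))-\bar\eta(b)|\lesssim\tau(b)$. The functions $v,v',v'',\bar\eta$ are all comparable to $1$. So the last bound in \eqref{eq:H} gives, after decreasing $c$,
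\begin{equation*}
H(\pi_3|\eta)\lesssim\Big((v-\bar\eta)^2(a)+(v'-\bar\eta)^2(b)+(v''-\bar\eta)^2(T(b))+\tau(b)^2\Big)G_c(a,b).
\end{equation*}
Because $T_\#\sigma\lesssim\sigma$, the integral of the right side is $O(\cE)$ by \eqref{eq:v} and \eqref{eq:v2}.

\smallskip\noindent\textit{Step 5: the region where $a\in Z$ or $\tau(b)>1$.}
Any nonnegative function whose marginals are bounded by $C$ has integral at most $C(\sigma(Z)+\sigma\{\tau>1\})\lesssim\cE$ over this region. Put $s:=(|a-b|^2+\rho(a)^2)/h^2$. From $\pi\le\pi_0+\pi_3\lesssim h^{-m}$ and the lower bound in \eqref{eq:gauss}, we get $\log(\pi/\pi_0)\le C(1+s)$. Therefore
\begin{align*}
H(\pi|\pi_0)&\lesssim(1+s)(\pi_0+\pi_3)\\
&\lesssim G_{c_1}+\Big(1+\frac{|a-T(b)|^2}{h^2}\Big)\pi_3+\Big(\tau(b)^2+\mathbf 1_Z(a)\frac{\rho(a)^2}{h^2}\Big)\pi_3.
\end{align*}
The first two terms have bounded marginals. For the integral in $b$ of the second term, we use $T_\#\sigma\lesssim\sigma$ again. The third term has integral $\int\tau^2v'+h^{-2}\int_Z\rho^2v\lesssim\cE$ over all of $M\times M$. This completes the proof.
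\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\textit{The case $\eps>1$.}
By \eqref{eq:K}, $\xi\ge w/2$ on $Z$, so $\sigma(Z)\lesssim\delta^2$ by \eqref{eq:xiL2}. Also $\rho\le2L$, and $\|\xi-\xi'\|_{-1}\lesssim\delta$ by the Poincar\'e inequality. Hence $\cE\lesssim h^{-2}\delta^2$. Lemma \ref{lem:id} and Proposition \ref{prop:defect} now give, for every $\eps>0$,
\begin{equation}\label{eq:beta}
\frac\eps2\,\delta^2\le SD_\eps(\mu,\nu)\lesssim\max(\eps,1)\,\delta^2.
\end{equation}
For $\eps>1$, this is the assertion.

\smallskip\noindent\textit{The case $0<\eps\le1$.}
Here $h^2=\eps$. By Proposition \ref{prop:defect}, it suffices to prove
\begin{gather}
\|(q_\mu-q_\nu)-(\xi-\xi')\|_{-1}\lesssim h\delta,\label{eq:q}\\
h^2\delta^2+\|R_\mu-R_\nu\|_2^2\asymp h^2\delta^2+\int_Z\rho^2\,da.\label{eq:R}
\end{gather}

Let $\psi$ be Lipschitz and put $\hat\psi(z):=\int\chi(z,b)\psi(b)\,db$. Since $|a-b|\lesssim|b-p(z)|+|z-X(a)|+h$, the bound \eqref{eq:tail} gives $\int\chi(z,b)P_\mu(a,z)\,dz\lesssim G_c(a,b)$. By Jensen's inequality and \eqref{eq:dir},
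\begin{equation}\label{eq:hat}
\iint|\hat\psi(z)-\psi(a)|^2P_\mu(a,z)\,da\,dz\lesssim h^2\|\nabla\psi\|_2^2.
\end{equation}
The signed density $(1-u_\nu/u_\mu)P_\mu$ has marginals $\xi$ and $u_\mu^2-u_\mu u_\nu$. Subtracting its counterpart for $\nu$ cancels the cross term $u_\mu u_\nu$, and we obtain
\begin{equation*}
\int\psi\,(q_\mu-q_\nu-\xi+\xi')=\iint\big(\hat\psi(z)-\psi(a)\big)\Big[\Big(1-\frac{u_\nu}{u_\mu}\Big)P_\mu-\Big(1-\frac{u_\mu}{u_\nu}\Big)P_\nu\Big].
\end{equation*}
By the Cauchy--Schwarz inequality, \eqref{eq:xi}, and \eqref{eq:hat}, this is at most $Ch\delta\|\nabla\psi\|_2$. This proves \eqref{eq:q}.

On $Z$, we have $|R_\mu-R_\nu|\asymp\rho$ by \eqref{eq:K}. For $a\notin Z$, we use the identity
\begin{equation*}
q_\mu(a)\big(R_\mu(a)-R_\nu(a)\big)=\int\big(z-R_\nu(a)\big)\chi(z,a)(u_\mu+u_\nu)(u_\mu-u_\nu)\,dz.
\end{equation*}
The point $R_\nu(a)$ is within $O(h)$ of both $X(a)$ and $Y(a)$. So the Cauchy--Schwarz inequality and Lemma \ref{lem:gauss} give
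\begin{equation*}
|R_\mu(a)-R_\nu(a)|^2\lesssim h^2\int\chi(z,a)(u_\mu-u_\nu)^2\,dz.
\end{equation*}
Integrating in $a$ yields $\int_{M\setminus Z}|R_\mu-R_\nu|^2\lesssim h^2\delta^2$. This proves \eqref{eq:R}.

\smallskip\noindent\textit{The case $\eps=0$.}
An $(L,0)$-admissible measure is $(L,\eps)$-admissible for all $\eps$. For $0<\eps\le1$, we have $\|q_\mu-w\|_{-1}\lesssim h$ by \eqref{eq:hat}, and $|R_\mu-X|\lesssim h$ by Lemma \ref{lem:gauss}. Hence $\Psi_\eps(\mu)\to\Psi_0(\mu)$ as $\eps\to0$, and we pass to the limit in the previous case.\qed

\begin{rem}
The coordinate $u_\mu$ alone, or equivalently the map $\mu\mapsto\beta_\mu$ of \cite{LLMST}, has distortion of exact order $\eps^{-1/2}$ on the plane curves of Example \ref{ex:adm}(i) with $1\le r\le2$, as $\eps\to0$. The upper bound is \eqref{eq:beta}. For the lower bound, take concentric circles of radii $1$ and $1+t$ with $Kh\le t\le1$. Then $Z=M$, so $\delta\asymp1$, and $\xi=\xi'$ by rotational symmetry. Proposition \ref{prop:defect} gives $SD_\eps/\delta^2\asymp t^2$, which ranges from order $\eps$ to order $1$.
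\end{rem}

\section{Applications to shape spaces}\label{sec:app}

For $n\ge2$ and $\Lambda>0$, we consider the shape space
\begin{equation*}
\cS_\Lambda:=\big\{\Omega_r\subset\RR^n\ \big|\ r:S^{n-1}\to(0,\infty)\text{ Lipschitz},\ |\nabla\log r|\le\Lambda\big\}.
\end{equation*}
Each shape carries its normalized surface measure. The space $\cS_\Lambda$ is invariant under dilations, and
\begin{equation}\label{eq:scale}
d_{t^2\eps}(t\Omega,t\Omega')=t\,d_\eps(\Omega,\Omega')\qquad(t>0).
\end{equation}
The Fourier perturbations of the unit circle with the parameters used in \cite[Sections 4.1 and 4.3]{YOC} all lie in one such space.

\subsection{Star-shaped and convex shapes of arbitrary size}

\begin{thm}[Embedding of shape spaces]\label{thm:shapes}
For every $n\ge2$ and $\Lambda>0$,
\begin{equation*}
\sup_{\eps\ge0}\ \Dis(\cS_\Lambda,d_\eps)<\infty.
\end{equation*}
The same holds for the boundaries of all convex bodies in $\RR^n$ whose circumradius is at most $\Lambda$ times their inradius.
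\end{thm}

\begin{proof}
By \eqref{eq:scale}, all positive values of $\eps$ give the same distortion. The case $\eps=0$ follows by taking limits on finite subsets. So let $\eps=1$. We glue the embeddings of Theorem \ref{thm:main} over dyadic scales, by a standard cutoff argument.

Let $s(\Omega):=(\int|x|^2\,d\mu_\Omega)^{1/2}$, so that $r\asymp s(\Omega_r)$. Coupling $\mu_\Omega$ with itself independently within each cube of the unit lattice shows that $0\le\OT_1(\mu_\Omega,\mu_\Omega)\lesssim\log(2+s(\Omega))$. Moreover,
\begin{equation*}
(s(\Omega)-s(\Omega'))^2\le\OT_1(\mu_\Omega,\mu_{\Omega'})\le(s(\Omega)+s(\Omega'))^2.
\end{equation*}
Hence, for a large constant $s_0\ge1$, the function $\ell:=\max(s,s_0)$ satisfies
\begin{equation}\label{eq:sep}
d_1(\Omega,\Omega')\le\ell(\Omega)+\ell(\Omega'),\qquad d_1(\Omega,\Omega')\ge\tfrac14\ell(\Omega)\quad\text{if }\ell(\Omega)\ge2\ell(\Omega').
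\end{equation}

For $j\ge0$, put $t_j:=2^js_0$, $\cC_j:=\{t_j\le\ell\le2t_j\}$, and $\cA_j:=\{t_j/4\le\ell\le8t_j\}$. The shapes $\Omega/t_j$ with $\Omega\in\cA_j$ are $(L,t_j^{-2})$-admissible with $L$ independent of $j$. Indeed, Example \ref{ex:adm}(i) applies with $r\asymp1$ if $j\ge3$, and with $h\gtrsim1$ if $j\le2$. By Theorem \ref{thm:main} and \eqref{eq:scale}, there are maps $F_j$ from $\cA_j$ into Hilbert spaces with
\begin{equation*}
d_1(\Omega,\Omega')\le\|F_j(\Omega)-F_j(\Omega')\|\lesssim d_1(\Omega,\Omega').
\end{equation*}
After a translation, $\|F_j\|\lesssim t_j$. On $\cA_j$, define
\begin{equation*}
\varphi_j:=\Big(1-\frac4{t_j}\operatorname{dist}\big(F_j(\cdot),F_j(\cC_j)\big)\Big)_+,\qquad\Theta_j:=(\varphi_jt_j,\ \varphi_jF_j),
\end{equation*}
and set $\Theta_j:=0$ outside $\cA_j$. We claim that $\Theta:=\bigoplus_j\Theta_j$ has bounded distortion.

By \eqref{eq:sep}, $\Theta_j$ vanishes unless $t_j/2<\ell<4t_j$, so each shape has at most three nonzero components. On $\cA_j$, the map $\Theta_j$ is $C$-Lipschitz by the product rule. If $\Theta_j(\Omega)\ne0$ and $\Omega'\notin\cA_j$, then $d_1(\Omega,\Omega')\ge t_j/8\gtrsim\|\Theta_j(\Omega)\|$. Thus $\|\Theta(\Omega)-\Theta(\Omega')\|\lesssim d_1(\Omega,\Omega')$ for all pairs.

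Conversely, let $\ell(\Omega)\ge\ell(\Omega')$ and choose $j$ with $\Omega\in\cC_j$. If $\Omega'\notin\cA_j$, then $d_1(\Omega,\Omega')\le4t_j\le4\|\Theta_j(\Omega)-\Theta_j(\Omega')\|$. Otherwise, with $\varphi:=\varphi_j(\Omega')$,
\begin{equation*}
d_1(\Omega,\Omega')\le\|F_j(\Omega)-\varphi F_j(\Omega')\|+C(1-\varphi)t_j\lesssim\|\Theta_j(\Omega)-\Theta_j(\Omega')\|.
\end{equation*}
This proves the first assertion.

Translating the marginals leaves the entropy of a coupling unchanged. Hence $SD_\eps$ is the squared distance between the barycenters plus the divergence of the centered measures. So it suffices to show that the convex shapes, once centered, lie in some $\cS_{\Lambda'}$. Let $\varrho$ be the inradius, and fix a supporting hyperplane. The part of the boundary at distance at least $\varrho$ from it has area $\gtrsim\varrho^{n-1}$, because its projection covers an equatorial disk of the inscribed ball. The total area is $\lesssim\varrho^{n-1}$. Thus the barycenter is at distance $\gtrsim\varrho$ from every supporting hyperplane. After centering, this reads $r(1+|\nabla\log r|^2)^{-1/2}\gtrsim\varrho$. Since $r\le2\Lambda\varrho$, the slope is bounded.
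\end{proof}

\subsection{Necessity of the slope bound}

\begin{thm}\label{thm:no}
For $n=2$, we have $\inf_{\eps\ge0}\Dis(\cS_\Lambda,d_\eps)\to\infty$ as $\Lambda\to\infty$. In particular, the shape space $\cS$ of \cite{YOC} satisfies $\Dis(\cS,d_\eps)=\infty$ for every $\eps\ge0$.
\end{thm}

Step 1 below is the non-embeddability of the planar Wasserstein space, which is credited to Austin and Naor in \cite{ANN}. For completeness, we derive it by the averaging method of \cite{AMM} from the following theorem of Naor and Schechtman \cite{NS}. Let $V_N$ be the space of signed measures of total mass zero on the grid $\{1,\dots,N\}^2$, normed by the transportation cost for the graph distance. Then every embedding of $V_N$ into $L^1$ has distortion at least $c\sqrt{\log N}$. (The sharp order is $\log N$ \cite{GO}.)

\begin{proof}
\textit{Step 1: measures.}
Suppose that all finite families of finitely supported probability measures on $\RR^2$ have $W_2$-distortion at most $D$. For measures $\mu,\nu$ on the grid that are close enough to the uniform one, we have $W_2(\mu,\nu)^2=\|\mu-\nu\|$. Indeed, $|x-y|^2$ dominates the graph distance. Conversely, an optimal flow along the edges defines a coupling as soon as the outflow from each vertex is less than its mass. Thus every finite subset of $(V_N,\|\cdot\|^{1/2})$ is, up to scale, such a family.

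By Section \ref{subsec:dist}, there is a kernel $Q$ of negative type on $V_N$ with $\|x-y\|\le Q(x,y)\le D^2\|x-y\|$. These kernels form a convex set that is compact under pointwise convergence. Apply the Markov--Kakutani theorem first to the translations of $V_N$, and then, on their fixed set, to the maps $Q\mapsto t^{-1}Q(t\,\cdot,t\,\cdot)$. We obtain $Q(x,y)=\phi(x-y)$ with $\phi(tx)=|t|\phi(x)$. The function $\phi$ is continuous because $\sqrt Q$ is a metric. By the theorems of Schoenberg and Bochner, $e^{-\phi}$ is the characteristic function of a symmetric $1$-stable law. Hence $\phi(x)=\int|\langle x,\omega\rangle|\,d\Gamma(\omega)$ for a finite measure $\Gamma$ on a sphere \cite[Chapter 2]{ST}. So $V_N$ embeds into $L^1$ with distortion $D^2$, which is false for large $N$.

\smallskip\noindent\textit{Step 2: shapes.}
Given $D$, choose finitely many measures $\mu_i$, supported in a finite set $\{x_l\}$, whose $W_2$-distortion exceeds $D$. After a similarity, the points $x_l$ lie in the annulus $1<|x|<2$ and have distinct polar angles. Take a smooth polar graph through them. For large $t$, add to its radius a zigzag of amplitude at most $1/t$ in an angular window of width $1/t$ around each $x_l$. Choose its frequency so that the length over this window is $t\mu_i(\{x_l\})+O(1)$. The uniform measures on the resulting curves $\Omega_i$ converge to $\mu_i$ in $W_2$ as $t\to\infty$.

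Fix $t$ so large that the $\Omega_i$ have $d_0$-distortion greater than $D$. They lie in some $\cS_\Lambda$, and their $d_\eps$-distortion exceeds $D$ for small $\eps$. By \eqref{eq:scale}, $\Dis(\cS_\Lambda,d_\eps)>D$ for all $\eps\ge0$.
\end{proof}

\subsection{The landscape of Dido's problem}

For $n=2$, let $I(\Omega):=\mathrm{Vol}(\Omega)/\mathrm{Per}(\Omega)^2$, where $\mathrm{Vol}(\Omega)$ is the enclosed area. The plot of $I$ in \cite[Section 4.1]{YOC} looks like a paraboloid with the circle at its top. We prove a corresponding inequality for all $\eps$ at once. It needs one more comparison.

\begin{prop}\label{prop:W}
For all $\eps\ge0$ and all $(L,\eps)$-admissible $\mu,\nu$, we have $SD_\eps(\mu,\nu)\lesssim W_2(\mu,\nu)^2$.
\end{prop}

\begin{proof}
Let $\eps>0$, let $\gamma$ be an optimal coupling, and put $W:=W_2(\mu,\nu)$. Following \cite{EN}, draw $(x,y)$ from $\gamma$, and then draw $x'$ given $x$ from the self-transport plan of $\mu$. The pair $(x',y)$ couples $\mu$ and $\nu$, and by Jensen's inequality its relative entropy is at most that of $(x,x')$. The conditional mean of $x'-x$ is $V_\mu(x):=\frac\eps2\nabla\log\beta_\mu(x)$. Hence
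\begin{equation*}
\OT_\eps(\mu,\nu)\le\OT_\eps(\mu,\mu)+W^2+2\int\langle x-y,V_\mu(x)\rangle\,d\gamma.
\end{equation*}
Averaging this with the symmetric inequality gives
\begin{equation}\label{eq:W}
SD_\eps(\mu,\nu)\le W^2+W\,\|V_\mu(x)-V_\nu(y)\|_{L^2(\gamma)}.
\end{equation}

For every $z\in\RR^n$,
\begin{equation}\label{eq:mass}
\int e^{-|z-x|^2/(2\eps)}\,d(\mu+\nu)(x)\lesssim h^m.
\end{equation}
This follows from \eqref{eq:geo2} if $\eps\le1$ and is trivial otherwise. By Lemma \ref{lem:gauss}, $\beta_\mu(x)\asymp\beta_\nu(y)\asymp h^{m/2}$ for $\gamma$-almost every $(x,y)$. By \eqref{eq:self} and \eqref{eq:mass}, $|\nabla^j\beta_\nu|\lesssim\eps^{-j/2}h^{m/2}$ on $\RR^n$ for $j=1,2$. With $\omega:=\beta_\mu-\beta_\nu=g*(u_\mu-u_\nu)$, we obtain
\begin{align*}
|V_\mu(x)-V_\nu(y)|^2&\lesssim|x-y|^2+\eps h^{-m}\big(\omega(x)^2+\eps|\nabla\omega(x)|^2\big)\\
&\lesssim|x-y|^2+\eps h^{-m}\int e^{-|x-z|^2/\eps}(u_\mu-u_\nu)^2\,dz.
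\end{align*}
The last step uses $g+\sqrt\eps|\nabla g|\lesssim\eps^{-n/4}e^{-|\cdot|^2/\eps}$ and the Cauchy--Schwarz inequality. By \eqref{eq:mass} and Lemma \ref{lem:id}, the integral of the right side against $\gamma$ is $\lesssim W^2+\eps\delta^2\le W^2+2SD_\eps$. So \eqref{eq:W} gives $SD_\eps\lesssim W^2+W\sqrt{SD_\eps}$, and the claim follows.
\end{proof}

\begin{cor}
Let $n=2$. For every $\Omega\in\cS_\Lambda$ there is a circle $\Omega^\circ$ such that, for all $\eps\ge0$,
\begin{equation*}
I(\Omega)\le\frac1{4\pi}-c(\Lambda)\,\frac{d_\eps(\Omega,\Omega^\circ)^2}{\mathrm{Per}(\Omega)^2}.
\end{equation*}
\end{cor}

\begin{proof}
By \eqref{eq:scale}, we may assume that $\max r=1$, so that $r\ge r_0:=e^{-\pi\Lambda}$. Let $\gamma(t)=\sum_j\hat\gamma_je^{ijt}$ be a positively oriented constant-speed parametrization of $\Omega$. Hurwitz's identity \cite{Hurwitz} reads
\begin{equation*}
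\Delta:=\mathrm{Per}(\Omega)^2-4\pi\mathrm{Vol}(\Omega)=4\pi^2\sum_jj(j-1)|\hat\gamma_j|^2.
\end{equation*}
Put $\gamma^\circ(t):=\hat\gamma_0+\hat\gamma_1e^{it}$. Since $\sum_{j\ne0,1}1/(j(j-1))=2$, we have $\sup|\gamma-\gamma^\circ|^2\le\Delta/(2\pi^2)$.

If $\Delta/(2\pi^2)\le r_0^2/4$, then $\gamma^\circ$ winds once around the origin and $r_0/2\le|\gamma^\circ|\le2$. Its image $\Omega^\circ$ is therefore a circle covered by Example \ref{ex:adm}(i), with constants depending only on $\Lambda$. Otherwise, let $\Omega^\circ$ be the unit circle. In both cases $d_0(\Omega,\Omega^\circ)^2\lesssim\Delta$, and Proposition \ref{prop:W} gives $d_\eps(\Omega,\Omega^\circ)^2\lesssim\Delta$. Dividing by $4\pi\,\mathrm{Per}(\Omega)^2$ completes the proof.
\end{proof}

\section{Conclusions}\label{sec:con}

We have shown that, on shapes with bounded logarithmic slope, the Sinkhorn divergence is a squared Hilbert distance up to a constant factor. The factor does not depend on the regularization, on the number of shapes, or on their sizes, and the slope bound cannot be removed. For shapes of comparable size, the embedding is explicit and is computed from one self-transport problem per shape.

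These results concern the best Euclidean picture and the picture given by Algorithm \ref{alg} with all coordinates kept. They do not bound the distortion of a two-dimensional projection, or of the map obtained by discarding the negative eigenvalues of the Sinkhorn Gram matrix as in \cite{YOC}. Whether the latter map has bounded distortion on $\cS_\Lambda$ remains open. We have not optimized the dependence on $\Lambda$, and we do not know whether Theorem \ref{thm:shapes} extends to chord-arc curves or to all convex curves, however thin.

\begin{thebibliography}{99}
\small
\bibitem{AMM} I. Aharoni, B. Maurey, and B. S. Mityagin, \textit{Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces}, Israel J. Math., 52 (1985).
\bibitem{AWR} J. Altschuler, J. Weed, and P. Rigollet, \textit{Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration}, NeurIPS, 2017.
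\bibitem{ANN} A. Andoni, A. Naor, and O. Neiman, \textit{Snowflake universality of Wasserstein spaces}, Ann. Sci. \'Ec. Norm. Sup\'er., 51 (2018).
\bibitem{Brenier} Y. Brenier, \textit{Polar factorization and monotone rearrangement of vector-valued functions}, Comm. Pure Appl. Math., 44 (1991).
\bibitem{DM} A. Delalande and Q. M\'erigot, \textit{Quantitative stability of optimal transport maps under variations of the target measure}, Duke Math. J., 172 (2023).
\bibitem{EN} S. Eckstein and M. Nutz, \textit{Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm}, SIAM J. Math. Anal., 54 (2022).
\bibitem{Feng} A. X. Feng, \textit{Long-time error bounds for the Sinkhorn Wasserstein gradient flow}, arXiv:2611.38478.
\bibitem{Feydy} J. Feydy, T. S\'ejourn\'e, F.-X. Vialard, S. Amari, A. Trouv\'e, and G. Peyr\'e, \textit{Interpolating between optimal transport and MMD using Sinkhorn divergences}, AISTATS, 2019.
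\bibitem{GO} C. Gartland and M. Ostrovskii, \textit{Lower estimates for $L_1$-distortion of transportation cost spaces}, arXiv:2602.14852.
\bibitem{Hajlasz} P. Haj{\l}asz, \textit{Sobolev spaces on an arbitrary metric space}, Potential Anal., 5 (1996).
\bibitem{HK} P. Haj{\l}asz and P. Koskela, \textit{Sobolev met Poincar\'e}, Mem. Amer. Math. Soc., 145 (2000).
\bibitem{Hurwitz} A. Hurwitz, \textit{Sur quelques applications g\'eom\'etriques des s\'eries de Fourier}, Ann. Sci. \'Ec. Norm. Sup\'er., 19 (1902).
\bibitem{JL} W. B. Johnson and J. Lindenstrauss, \textit{Extensions of Lipschitz mappings into a Hilbert space}, Contemp. Math., 26 (1984).
\bibitem{KL} A. Kokot and A. Luedtke, \textit{Coreset selection for the Sinkhorn divergence and generic smooth divergences}, arXiv:2504.20194.
\bibitem{LLMST} H. Lavenant, J. Luckhardt, G. Mordant, B. Schmitzer, and L. Tamanini, \textit{The Riemannian geometry of Sinkhorn divergences}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 43 (2026); arXiv:2405.04987.
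\bibitem{LLS} H. Lavenant, J. Luckhardt, and B. Schmitzer, \textit{Approximation and computation of the geodesic Sinkhorn distance}, arXiv:2610.02007.
\bibitem{Loeper} G. Loeper, \textit{Uniqueness of the solution to the Vlasov--Poisson system with bounded density}, J. Math. Pures Appl., 86 (2006).
\bibitem{McCann} R. J. McCann, \textit{Polar factorization of maps on Riemannian manifolds}, Geom. Funct. Anal., 11 (2001).
\bibitem{Milnor} J. Milnor, \textit{A problem in cartography}, Amer. Math. Monthly, 76 (1969).
\bibitem{MX} G. Mordant and L. Xu, \textit{Convergence of the Sinkhorn Riemannian metric for finitely supported measures}, arXiv:2609.14651.
\bibitem{NS} A. Naor and G. Schechtman, \textit{Planar earthmover is not in $L_1$}, SIAM J. Comput., 37 (2007).
\bibitem{Peyre} R. Peyre, \textit{Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance}, ESAIM Control Optim. Calc. Var., 24 (2018).
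\bibitem{ST} G. Samorodnitsky and M. S. Taqqu, \textit{Stable Non-Gaussian Random Processes}, Chapman \& Hall, 1994.
\bibitem{Santambrogio} F. Santambrogio, \textit{Optimal Transport for Applied Mathematicians}, Birkh\"auser, 2015.
\bibitem{Schoenberg} I. J. Schoenberg, \textit{Metric spaces and positive definite functions}, Trans. Amer. Math. Soc., 44 (1938).
\bibitem{Sejourne} T. S\'ejourn\'e, J. Feydy, F.-X. Vialard, A. Trouv\'e, and G. Peyr\'e, \textit{Sinkhorn divergences for unbalanced optimal transport}, arXiv:1910.12958.
\bibitem{Xu} L. Xu, \textit{On the convergence of the Sinkhorn Riemannian metric for measures with density}, arXiv:2612.40317.
\bibitem{YOC} T. Yachimura, J. Okamoto, and L. Cavallina, \textit{Visualizing shape functionals via Sinkhorn multidimensional scaling}, arXiv:2409.14687.
\end{thebibliography}

\end{document}
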